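# ON THE ASYMPTOTIC RISK OF NEAREST NEIGHBOR ESTIMATES WITH VALUES IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

A response $Y$ in a separable Banach space $V$ is predicted from $X\in R^d$, the loss being the norm of the error. Let $c_k(V)$ be the best distribution-free ratio of asymptotic risk to Bayes risk attainable with $k$ nearest neighbors. We bound $c_k(V)-1$ by a Rademacher average of the dual space, and show that the bound is sharp up to renorming. It follows that $c_k(V)\to1$ in every equivalent norm if and only if $V$ has nontrivial type. Otherwise some equivalent norm has $c_k(V)=2$ for all $k$. For Banach lattices, $c_k(V)\to1$ if and only if $V$ has finite cotype. In $L_p$, Devroye's two-class law $c_k-1\sim0.3399\cdots/\sqrt k$ holds for $1\le p<3$, while the exact order is $k^{-1/(p-1)}$ for $3\le p<\infty$.

*Key words and phrases.* Nearest neighbor rule, Cover–Hart inequality, median, bagging, type and cotype.

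## 0. Introduction

Let $V\neq\{0\}$ be a separable real Banach space, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $R^d\times V$ with $E\|Y\|<\infty$. An estimate $\hat Y$ has risk $L_n=E\|Y-\hat Y\|$, and the Bayes risk is $R^*=\inf_gE\|Y-g(X)\|$. A *$k$-nearest neighbor estimate* applies a fixed, possibly randomized, function to the responses of the $k$ points $X_i$ closest to $X$. We write $c_k(V)$ for the infimum of the numbers $c$ for which some such estimate satisfies

$$\limsup_{n\to\infty}L_n\le cR^*\qquad\text{for all distributions of }(X,Y).\tag{1}$$

Cover and Hart (1967) introduced inequalities of this kind for discrimination. Cover (1968) obtained the factor 2 for one neighbor and metric losses; see also Gneiting (2012). For two classes, Devroye (1981) proved that the majority vote satisfies (1) with best constant $1+T_k$, where

$$T_k\sim\alpha/\sqrt k,\qquad\alpha=\max_{t>0}2tQ(t)=0.3399\cdots,\tag{2}$$

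and $Q$ is the normal tail. Thus a bounded number of responses gives nearly the Bayes risk, whatever the distribution. We ask whether this remains true when the responses are vectors, curves or operators.

The answer depends on the quantity

$$\rho_k=\sup\Big\{\frac1kE\Big\|\sum_{j=1}^k\epsilon_jg_j\Big\|:\ g_j\in V^*,\ \|g_j\|\le1\Big\},$$

where the $\epsilon_j$ are independent random signs. We will show that

$$c_k(V)\le1+8\rho_k,\tag{3}$$

and that every infinite-dimensional space has an equivalent norm in which $c_k-1$ is at least a universal multiple of $\rho_k$ for all $k$. The spaces in which $c_k\to1$ under every equivalent norm turn out to be those of nontrivial type, the class that Beck (1962) identified for the strong law of large numbers. Every other space has a norm in which no number of neighbors improves on the factor 2. For Banach lattices we settle the question in the given norm. For $L_p$ we find

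$$c_k(L_p)-1\sim\frac{\alpha}{\sqrt k}\quad(1\le p<3),\qquad c_k(L_p)-1\asymp k^{-1/(p-1)}\quad(3\le p<\infty).\tag{4}$$

The closest earlier results concern optimization from $k$ independent observations. Besbes and Mouchtaki (2023) treat the real line, and Cohen, Lee, Miller, Pachocki and Sidford (2016) obtain the order $k^{-1/2}$ for Euclidean medians. Mirror descent (Nemirovski and Yudin, 1983) gives the order $k^{-1/q}$ under uniform convexity of power type $q$, hence only $k^{-1/p}$ in $L_p$ for $p>2$. Such online methods require an equivalent uniformly convex norm (Sridharan and Tewari, 2010), which a space of nontrivial type need not have (James, 1974). Carmon, Livni and Yehudayoff (2024) bound the error of empirical minimizers by a Rademacher average plus a term that grows with the dimension. For consistency with metric responses, without uniformity in the distribution, see Cohen and Kontorovich (2022).

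Our basic estimate is an average of medians of half samples, a form of bagging (Breiman, 1996). Its analysis draws on the link between stability and learnability (Shalev-Shwartz, Shamir, Srebro and Sridharan, 2010), on the stability of bagging (Soloff, Barber and Willett, 2024a, b), and on paired samples as used by Steinke and Zakynthinou (2020). The main step is Lemma 2, which bounds the cost of overfitting by a Rademacher average of *linear* functionals.

## 1. Definitions and lemmas

For a distribution $P$ on $V$ with finite first moment, put
$$F(m)=\int\|y-m\|\,P(dy),\qquad R=R(P)=\inf_mF(m).$$
For a finite sample $T$, let $F_T(m)$ be the average of $\|y-m\|$ over $y\in T$. A *$k$-rule* $\delta$ is a Borel function, possibly randomized, of $k$ independent observations from $P$. It has *ratio* $c$ if $EF(\delta)\le cR(P)$ for all $P$. Returning the first observation has ratio 2. Approximate minimizers are always selected from a fixed dense sequence, so that they are Borel functions of the sample.

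The space $V$ has *type* $p$ if $E\|\sum\epsilon_jx_j\|^p\le C\sum\|x_j\|^p$ for all finite families, and *cotype* $q$ if $\sum\|x_j\|^q\le CE\|\sum\epsilon_jx_j\|^q$. The type is nontrivial if $p>1$. We use the following facts.

(A) $V$ has nontrivial type if and only if $V^*$ does. Otherwise $V$ contains almost isometric copies of every $\ell_1^N$ (Giesy, 1966; Pisier, 1973). If $V$ has nontrivial type and cotype $q$, then $V^*$ has type $q/(q-1)$ (Pisier, 1982).

(B) A space without finite cotype contains almost isometric copies of every $\ell_\infty^N$ (Maurey and Pisier, 1976). A Banach lattice with finite cotype satisfies, for some $2\le q<\infty$ and $M<\infty$,
$$\Big(\sum\|x_j\|^q\Big)^{1/q}\le M\Big\|\Big(\sum|x_j|^q\Big)^{1/q}\Big\|\tag{5}$$
(Lindenstrauss and Tzafriri, 1979, Section 1.f).

(C) Call $V$ *$q$-uniformly convex*, $q\ge2$, if there is $\kappa>0$ with $\|u+u'\|\le2-\kappa\|u-u'\|^q$ for all unit vectors $u,u'$. Such a space is reflexive, and its dual has type $q/(q-1)$. For $1<p<\infty$, $L_p$ has this property with $q=\max(p,2)$ (ibid., Section 1.e).

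Distance ties among the $X_i$ are broken by independent uniform variables $U_i$, and the $k$ selected responses are presented to a rule in random order. Let $X_{(i)}$ be the $i$th neighbor of $X$, $P_x$ the law of $Y$ given $X=x$, and
$$W(P,P')=\sup\Big\{\Big|\int\phi\,dP-\int\phi\,dP'\Big|:\ \phi\text{ is 1-Lipschitz}\Big\}.$$

**LEMMA 1.** *Let $k<n$. The nearest neighbor estimate built from a $k$-rule with ratio $c$ satisfies*
$$L_n\le cR^*+(c+1)\omega_n,\qquad\omega_n=\frac1k\sum_{i=1}^kEW(P_{X_{(i)}},P_X),$$
*and $\omega_n\to0$ whenever $k/n\to0$. Consequently $c_k(V)$ is the infimum of the ratios of $k$-rules.*

**PROOF.** Condition on $X$ and on the $(k+1)$st smallest pair $(\|X_i-X\|,U_i)$ in lexicographic order. The selected observations are then i.i.d., with the law of one observation conditioned to have a smaller pair. Let $\bar P$ be the law of their responses. The functions $F$ belonging to $\bar P$ and $P_X$ differ by at most $W(\bar P,P_X)$, so
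$$L_n\le cER(\bar P)+EW(\bar P,P_X)\le cR^*+(c+1)EW(\bar P,P_X).$$
By convexity of $W$, the last expectation is at most $\omega_n$.

Take a $W$-dense sequence $Q_l$ and put $\phi_l(x)=W(P_x,Q_l)$. Then
$$W(P_{x'},P_x)\le\sum_{l\le L}|\phi_l(x')-\phi_l(x)|+2\min_{l\le L}\phi_l(x).$$
For integrable $\phi$, Stone's lemma gives $k^{-1}\sum_iE|\phi(X_{(i)})-\phi(X)|\to0$ when $k/n\to0$ (Stone, 1977; Devroye, Györfi and Lugosi, 1996, Chapter 5). Also $E\min_{l\le L}\phi_l(X)\to0$ as $L\to\infty$. Hence $\omega_n\to0$.

Conversely, (1) applied with $Y$ independent of $X$ says that the rule has ratio $c$. ∎

We now define the averaged rule. Let $m:V^r\to V$ be a Borel function, called the *base rule*, and let $Y_j^+,Y_j^-$, $1\le j\le r$, be i.i.d. from $P$. Each $\epsilon\in\{-1,1\}^r$ selects a half sample $T(\epsilon)=(Y_j^{\epsilon_j})_{j\le r}$. Write $m(\epsilon)=m(T(\epsilon))$, and let $E_\epsilon$ denote averaging over $\epsilon$ with the data fixed. Put
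$$m_j^\pm=E_\epsilon\{m(\epsilon)\mid\epsilon_j=\pm1\},\qquad h_j=E_\epsilon\{\epsilon_jm(\epsilon)\}=(m_j^+-m_j^-)/2.$$
Since $m_j^-$ does not involve $Y_j^+$, it needs only $2r-1$ observations. The *averaged rule* is the $(2r-1)$-rule $\delta=m_J^-$, where $J$ is uniform on $\{1,\dots,r\}$.

**LEMMA 2.** *Let $T$ be a sample of size $r$, and suppose that $E\|m(T)\|<\infty$. Then*
$$EF(\delta)\le EF_T(m(T))+\frac2r\sum_jE\|h_j\|.\tag{6}$$
*Moreover, for fixed data there are $g_j\in V^*$ with $\|g_j\|\le1$ such that $g_\epsilon=\sum\epsilon_jg_j$ satisfies*
$$\sum_j\|h_j\|=E_\epsilon\,g_\epsilon(m(\epsilon)-z),\qquad\text{all }z\in V.\tag{7}$$

**PROOF.** By independence,
$$EF(m_j^-)=E\|Y_j^+-m_j^-\|\le E\|Y_j^+-m_j^+\|+2E\|h_j\|.$$
Every half sample entering $m_j^+$ has $Y_j^+$ as its $j$th member. By convexity, the first term on the right is at most the expected distance from $m(T)$ to the $j$th member of $T$. Averaging over $j$ gives (6). For (7), choose $g_j$ with $g_j(h_j)=\|h_j\|$, and use $E_\epsilon g_\epsilon=0$. ∎

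**LEMMA 3.** *Let $K=\{x+te+w:|t|\le\tau,\ \|w\|\le b\}$, where $\|e\|=1$. For each $\theta>0$ there is a $(2r-1)$-rule with values in $K$ such that, for all $P$,*
$$EF(\delta)\le\inf_KF+2\tau r^{-1/2}+2b\rho_r+\theta.$$

**PROOF.** Let the base rule minimize $F_T$ over $K$ to within $\theta$. With $z=x$, the right side of (7) is at most $\tau E_\epsilon|g_\epsilon(e)|+bE_\epsilon\|g_\epsilon\|\le\tau\sqrt r+br\rho_r$. ∎

All our lower bounds use a finite family $\{P_\sigma\}$ with $\sigma$ chosen uniformly. If every $k$-rule has average risk at least $A$, and the average of $R(P_\sigma)$ is at most $A'$, then $c_k(V)\ge A/A'$.

**LEMMA 4.** (i) *Always $c_k(V)\ge1+T_k$.*

(ii) *Suppose that for all $N$ and $\theta>0$ there are vectors $y_i$, $i\le N$, and $z_\sigma$, $\sigma\in\{-1,1\}^N$, with*
$$\|y_i\|\ge2,\qquad\|\sigma_iy_i-z_\sigma\|\le1+\theta\qquad\text{for all }i,\sigma.$$
*Then $c_k(V)=2$ for all $k$. This holds in every space without finite cotype.*

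**PROOF.** (i) Let $Y\in\{0,e\}$, $\|e\|=1$, with $P(Y=e)$ equal to $p$ or $1-p$, where $p\le1/2$. If $\pi$ is the posterior probability that a new observation equals $e$, the posterior risk of $m$ is
$$\pi\|e-m\|+(1-\pi)\|m\|\ge\min(\pi,1-\pi).$$
The majority vote attains this bound. The supremum over $p$ of its error probability divided by $p$ is $1+T_k$.

(ii) Let $P_\sigma$ be the law of $\sigma_Iy_I$ with $I$ uniform, so that $R(P_\sigma)\le1+\theta$. Reveal the indices of the observations to the rule. With probability at least $1-k/N$, a new observation has an index not seen before. Its sign is then independent of the sample, and $\|y_i-m\|+\|y_i+m\|\ge4$ for all $m$. Thus the average risk is at least $2(1-k/N)$.

For the last assertion use (B), with $y_i=2e_i$ and $z_\sigma=\sigma$ in $\ell_\infty^N$. ∎

The next two lemmas are needed only for Theorem 4. Let $K_3$ be the closed ball of radius 3 about 0. Call a sample *regular* if at least $7/8$ of its points lie in the unit ball, and put
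$$\Delta(y;x,m)=\|y-x\|+\|y-m\|-\|2y-x-m\|\ge0.$$

**LEMMA 5.** *Let $V$ be $q$-uniformly convex and $T$ regular. Let $x,x'\in K_3$ and $D=\|x'-x\|>0$, and assume $F_T(x')-F_T(x)\le D/8$. Then at least $1/8$ of the points $y\in T$ differ from $x$ and have the following property: every $m$ with $\|m-x\|\le2D$ is within $C\Delta(y;x,m)^{1/q}$ of the line through $x$ and $y$. Here $C$ depends only on $V$.*

**PROOF.** If more than $3/4$ of the points had $\|y-x\|<D/4$, then $F_T(x')-F_T(x)>3D/8-D/4=D/8$. By regularity, at least $1/8$ of them therefore satisfy $D/4\le\|y-x\|\le4$.

Take such a $y$, and write $y-x=au$ and $y-m=a'u'$ with unit vectors $u,u'$ and $a,a'\ge0$. Then $a'\le9a\le36$. With $\lambda=\min(a,a')\ge a'/9$,
$$\|au+a'u'\|\le\lambda\|u+u'\|+a+a'-2\lambda.$$
Hence $\Delta(y;x,m)\ge\kappa a'\|u-u'\|^q/9$. The point $y-a'u$ lies on the line, at distance $a'\|u-u'\|$ from $m$. ∎

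**LEMMA 6.** *Let $\bar\xi$ be the average of $k$ i.i.d. variables in $[-1,1]$ with mean $u\ge0$. Uniformly over their distribution,*
$$uP(\bar\xi\le0)\le\{\alpha/2+o(1)\}/\sqrt k.$$

**PROOF.** Let $s\le1$ be the standard deviation of one variable. If $s\le k^{-1/4}$, the left side is at most $E|\bar\xi-u|\le k^{-3/4}$. If $u\sqrt k\ge\log k$, apply Hoeffding's inequality. In the remaining case, the Berry–Esseen theorem gives $P(\bar\xi\le0)\le Q(u\sqrt k)+Ck^{-1/4}$, and the claim follows from the definition of $\alpha$. ∎

## 2. Main results

**THEOREM 1.** *For every $V$ and $r\ge1$,*
$$c_{2r-1}(V)\le1+4\rho_r.$$
*In particular, (3) holds for all $k$.*

**PROOF.** Let the base rule satisfy $F_T(m(T))\le(1+\theta)\inf F_T$. When all points of $T$ coincide, it returns that point. For any $z$,
$$\|m(T)-z\|\le F_T(m(T))+F_T(z)\le(2+\theta)F_T(z).$$
The number $s=\{F_{T(\epsilon)}(z)+F_{T(-\epsilon)}(z)\}/2$ does not depend on $\epsilon$, and $\|g_\epsilon\|=\|g_{-\epsilon}\|$. So (7) yields
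$$\sum_j\|h_j\|\le(2+\theta)E_\epsilon\{\|g_\epsilon\|F_{T(\epsilon)}(z)\}\le(2+\theta)r\rho_rs.$$
Since $Es=F(z)$, (6) gives $EF(\delta)\le\{1+\theta+2(2+\theta)\rho_r\}F(z)$. Take the infimum over $z$ and let $\theta\to0$.

Finally, $c_k$ is nonincreasing and $k\rho_k$ is nondecreasing, so $r=\lceil k/2\rceil$ gives (3). ∎

**THEOREM 2.** *Let $V$ be infinite-dimensional.*

(i) *There is a norm $\|\cdot\|'$ with $\|x\|\le\|x\|'\le100\|x\|$ in which $c_k\ge1+a\rho_k$ for all $k$, where $a>0$ is a universal constant.*

(ii) *If $V$ has no nontrivial type, there is an equivalent norm in which $c_k=2$ for all $k$.*

In (i), $\rho_k$ refers to the original norm. The renorming changes it by a factor of at most 100.

**PROOF.** (i) For each $N$, choose $g_{N,1},\dots,g_{N,N}$ in the unit ball of $V^*$ with $E\|\sum_j\epsilon_jg_{N,j}\|\ge N\rho_N/2$. By Mazur's theorem, $V$ contains a normalized basic sequence with basis constant at most 2. Its coordinate functionals extend to $V$ with norm at most 4. Denote the vectors and functionals by $u_\omega,u_\omega^*$, and index them by
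$$\omega=(N,j,s,l),\qquad N\ge1,\quad1\le j\le N,\quad s=\pm1,\quad l=1,2,3.$$
Define
$$f_\omega=18u^*_\omega-6\sum_{l'=1}^3u^*_{(N,j,s,l')}+sg_{N,j},\qquad\|x\|'=\max\{\|x\|,\ \sup_\omega|f_\omega(x)|\}.$$
Then $\|f_\omega\|\le97$, $11\le f_\omega(u_\omega)\le13$, and $|f_{\omega'}(u_\omega)|\le7$ for $\omega'\ne\omega$. It follows that
$$\|u_\omega-m\|'\ge\|u_\omega\|'-f_\omega(m),\qquad\text{with equality if }\|m\|\le1/50.$$
Also, the average of $f_\omega$ over $l$ is $sg_{N,j}$.

For $\sigma\in\{-1,1\}^N$, let $P_\sigma$ be uniform on the $3N$ vectors $u_{(N,j,\sigma_j,l)}$, and put $g_\sigma=\sum_j\sigma_jg_{N,j}$. In the new norm, the risk function of $P_\sigma$ satisfies
$$F_\sigma(m)\ge F_\sigma(0)-\frac{g_\sigma(m)}N,\qquad R(P_\sigma)\le F_\sigma(0)-\frac{\|g_\sigma\|}{50N}\le13.\tag{8}$$

Consider a $k$-rule $\delta$. We may assume $\|\delta\|\le14$, since a longer vector can be replaced by 0 without increasing the loss. The sample reveals $\sigma_j$ only for $j$ in a set $S$ of at most $k$ indices, and $S$ is independent of $\sigma$. For uniform $\sigma$,
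$$Eg_\sigma(\delta)=E\sum_{j\in S}\sigma_jg_{N,j}(\delta)\le14k\rho_k.$$
By (8), the average risk exceeds the average of $R(P_\sigma)$ by at least
$$(N\rho_N/100-14k\rho_k)/N.\tag{9}$$

Take $N=Ak$. Repeating each of $k$ functionals $A$ times and using Jensen's inequality, we obtain
$$N\rho_N\ge E|\epsilon_1+\dots+\epsilon_A|\;k\rho_k\ge\sqrt{A/3}\;k\rho_k.\tag{10}$$
With $A=3\cdot1500^2$, (9) is at least $\rho_k/A$. This proves (i) with $a=1/(13A)$.

(ii) No closed subspace of finite codimension has nontrivial type. By (A) and Mazur's construction, we can therefore choose successive subspaces $V_N$, of dimension $N+2^N$, with two properties. Each $V_N$ has a basis $(x_i)$ with $\frac12\sum|t_i|\le\|\sum t_ix_i\|\le\sum|t_i|$. The natural projection of $\bigoplus_{N'}V_{N'}$ onto $V_N$ has norm at most 4.

Name the basis vectors of $V_N$ as $y_i$, $i\le N$, and $z_\sigma$, $\sigma\in\{-1,1\}^N$. The new unit ball is the closed symmetric convex hull of $\{\|x\|\le1/16\}$ and all the vectors $\sigma_iy_i-z_\sigma$, for all $N$. It is bounded, so it defines an equivalent norm.

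Fix $N$ and $i$. Define a functional $f$ on $V_N$ by
$$f(y_i)=2,\qquad f(y_j)=0\ \ (j\ne i),\qquad f(z_\sigma)=\sigma_i,$$
and let it vanish on the other subspaces. It extends to $V$ with norm at most 16, and $|f(\sigma_jy_j-z_\sigma)|=1$ for all $j,\sigma$. Thus $|f|\le1$ on the new unit ball, and the new norm of $y_i$ is at least 2. Lemma 4(ii) applies. ∎

Theorems 1 and 2, together with (A), give the following characterization.

**COROLLARY.** *The constants $c_k$ tend to 1 in every equivalent norm on $V$ if and only if $V$ has nontrivial type. In that case $c_k-1=O(k^{-1/q})$ whenever $V$ has cotype $q$. In the opposite case $c_k\equiv2$ in some equivalent norm.*

**REMARK 1.** The lower bounds use finitely many distributions at a time, and $Y$ may be taken independent of $X$. They therefore hold for all estimates that inspect at most $k$ responses, however these are selected and however the estimate varies with $n$.

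For lattice norms, a weaker condition than nontrivial type suffices.

**THEOREM 3.** *Let $V$ be a Banach lattice. If $V$ has finite cotype, then $c_k(V)=1+O(k^{-\gamma})$ for some $\gamma>0$. Otherwise $c_k(V)=2$ for all $k$.*

**PROOF.** The second assertion is in Lemma 4. For the first, assume (5). Inequalities between lattice expressions in finitely many vectors may be checked pointwise (Lindenstrauss and Tzafriri, 1979, Section 1.d).

Fix an integer $1\le l\le r/2$. For $T=(y_1,\dots,y_r)$, let $m_0$ be the approximate median used in Theorem 1. The base rule $m$ is obtained by truncating $m_0$ pointwise at the $l$th smallest and $l$th largest of the $y_j$.

If $w$ is a pointwise median of the $y_j$, then
$$|m-m_0|\le|w-m_0|\le\frac2r\sum_j|y_j-m_0|.$$
The vectors $v_j=(|y_j-m|-|y_j-m_0|)^+$ are bounded by $|m-m_0|$, and at each point fewer than $l$ of them are nonzero. By Hölder's inequality and (5),
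$$F_T(m)-F_T(m_0)\le\frac1r\sum_j\|v_j\|\le M(l/r)^{1/q}\|m-m_0\|\le2M(l/r)^{1/q}F_T(m_0).$$

For any $z$, the truncation also gives $|m-z|\le l^{-1}\sum_j|y_j-z|$. By Bessel's inequality, applied pointwise,
$$\Big(\sum_j|h_j|^q\Big)^{1/q}\le\Big(\sum_j|h_j|^2\Big)^{1/2}\le\{E_\epsilon|m(\epsilon)-z|^2\}^{1/2}\le\frac1l\sum_{j,\pm}|Y_j^\pm-z|.$$
Apply (5) again, substitute in (6), and let $\theta\to0$. This gives
$$c_{2r-1}(V)\le1+2M(l/r)^{1/q}+4M(r/l)r^{-1/q}.$$
The choice $l=\lfloor r^{q/(q+1)}\rfloor$ proves the theorem with $\gamma=1/\{q(q+1)\}$. ∎

Uniform convexity of the norm itself improves the exponent in the Corollary, and can restore the constant in (2).

**THEOREM 4.** *If $V$ is $q$-uniformly convex, then*
$$c_k(V)-1=O(k^{-1/2}+k^{-1/(q-1)}).$$
*If $q<3$, then $c_k(V)-1\sim\alpha/\sqrt k$.*

**PROOF.** By Lemma 4(i), only upper bounds are needed. Call $P$ *normalized* if $P(\|Y\|\le1)\ge0.99$. In Steps 1–3, $P$ is normalized, and all constants and error terms depend only on $V$. Since $F(m)>F(0)$ outside $K_3$, $F$ attains its minimum at some $z\in K_3$. The probability that a sample is not regular decreases exponentially in its size.

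*Step 1. The order of the excess risk.* Let the base rule $m=m(T)$ minimize $F_T$ on $K_3$, taking the minimizer of least norm. Put
$$\eta(T)=F_T(z)-F_T(m)\ge0,\qquad\eta_r=E\eta(T).$$
Since $F_T((z+m)/2)\ge F_T(m)$, the average of $\Delta(y;z,m)$ over $T$ is at most $\eta(T)$.

Let $u_j$ be the unit vector from $z$ toward the $j$th point of $T$, or 0 if that point is $z$. Suppose that $T$ is regular and $m\ne z$. Lemma 5 with $x=z$ and $x'=m$ shows that, for at least $r/8$ indices $j$,
$$m-z=t_ju_j+w_j,\qquad|t_j|\le C,\qquad\|w_j\|\le C\Delta(y_j;z,m)^{1/q}.$$
Averaging over these indices gives, for every $g\in V^*$,
$$|g(m-z)|\le\frac Cr\sum_{j=1}^r|g(u_j)|+C\|g\|\,\eta(T)^{1/q}.$$

We use this in (7). For fixed data, each $u_j$ takes at most two values as $\epsilon$ varies, so $E_\epsilon|g_\epsilon(u_j)|\le2\sqrt r$. By (C), $E_\epsilon\|g_\epsilon\|^{q/(q-1)}\le Cr$. For half samples that are not regular, use $|g_\epsilon(m-z)|\le6r$. The inequalities of Hölder and Young now give
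$$\frac2r\sum_jE\|h_j\|\le Cr^{-1/2}+C(\eta_r/r)^{1/q}\le\frac{\eta_r}2+Ca_r,\qquad a_r=r^{-1/2}+r^{-1/(q-1)}.$$
By (6), $R\le EF(\delta)\le R-\eta_r/2+Ca_r$. Hence
$$EF(\delta)\le R+Ca_r,\qquad\eta_r\le2Ca_r.\tag{11}$$

*Step 2. A line close to $z$.* Let $q<3$ and let $k$ be large. Put
$$v=\lfloor k/\log k\rfloor,\qquad\tau=1/\log k,\qquad\zeta=(\log k)^2/\sqrt k.$$
Split the sample into three auxiliary blocks of size $v$ and a main block of size $k-3v$. With the first auxiliary block $T$, form
$$H=\{m\in K_3:F_T(m)<\min_{K_3}F_T+\zeta\}.$$
Changing one observation changes $\eta(T)$ by at most $12/v$. By (11) and the bounded differences inequality, with probability $1-O(1/k)$ the block is regular and $z\in H$.

Choose $x,x'\in H$ with $D=\|x'-x\|\ge\frac12\operatorname{diam}H$, and set $e=(x'-x)/D$. We claim that, for regular $T$, all of $H$ is within $b=C_0\zeta^{1/q}$ of the line $\{x+te\}$, for a suitable constant $C_0$.

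This is trivial unless $D$ exceeds a large multiple of $\zeta^{1/q}$, and then Lemma 5 applies. For $m\in H$, the average of $\Delta(y;x,m)+\Delta(y;x,x')$ over $T$ is at most $4\zeta$. So this sum is at most $32\zeta$ at one of the points supplied by the lemma. Thus there is a unit vector $u$ with
$$m-x=tu+w,\qquad x'-x=t'u+w',\qquad\|w\|,\|w'\|\le C\zeta^{1/q}\le D/2.$$
Here $|t/t'|\le5$, so $\|m-x-(t/t')(x'-x)\|\le6C\zeta^{1/q}$, as claimed.

Clearly $b=o(\tau)$. Moreover, $bv^{-1/q}/\tau$ is of order $k^{-3/(2q)}$ times a power of $\log k$. Because $q<3$,
$$bv^{-1/q}/\tau=o(k^{-1/2}).\tag{12}$$

*Step 3. Voting along the line.* Condition on a first block for which $z$ is within $b$ of the line. The function
$$G(t)=\inf_{\|w\|\le b}F(x+te+w)$$
is convex and 1-Lipschitz. It takes its minimum value $R$ at some $t^*$ with $|t^*|\le7$. Let $t_i=i\tau$ for $|i|\le M=\lceil7/\tau\rceil$.

Using the second auxiliary block and Lemma 3, find points $p_i$ within $b$ of $x+t_ie$ such that the nonnegative errors $F(p_i)-G(t_i)$ have means at most $Cbv^{-1/q}$. For $-M\le i<M$, put
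$$\gamma_i=G(t_{i+1})-G(t_i),\qquad\phi_i=F(p_{i+1})-F(p_i).$$
By (12), $E\sum_i|\gamma_i-\phi_i|=o(k^{-1/2})$.

With the main block $S$, let $B_i$ be the indicator of $F_S(p_{i+1})<F_S(p_i)$, and set $I=-M+\sum_iB_i$. Since the $\gamma_i$ are nondecreasing, $G(t_I)-G(t_{-M})\le\sum_i\gamma_iB_i$. Writing $\gamma^-=\max(-\gamma,0)$, we get
$$G(t_I)-\min_iG(t_i)\le\sum_i(\gamma_iB_i+\gamma_i^-)\le\sum_i(\phi_iB_i+\phi_i^-)+\sum_i|\gamma_i-\phi_i|.\tag{13}$$
The term $\phi_iB_i+\phi_i^-$ equals $|\phi_i|$ if the main block misjudges the sign of $\phi_i$, and equals 0 otherwise. This judgment is based on an average of i.i.d. variables bounded by $\tau+2b$.

Suppose that $|\gamma_i|\ge\tau^2$. Then either $|\phi_i|\le|\gamma_i-\phi_i|$, or $|\phi_i|\ge\tau^2/2$. In the second case, Hoeffding's inequality bounds the probability of misjudgment by $\exp(-k\tau^2/C)$. Together these indices contribute $o(k^{-1/2})$ to the mean of (13).

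The remaining indices, if any, form an interval $i_0\le i<i_1$. The minimum of $G$ on the grid is attained between $t_{i_0}$ and $t_{i_1}$, so $G$ is at most $R+\tau+2M\tau^2$ at both ends. Since $F(m)+F(m')\ge\|m-m'\|$ for all $m,m'$,
$$(i_1-i_0)\tau\le G(t_{i_0})+G(t_{i_1})+2b\le2R+o(1).$$
This length is also bounded by a constant. By Lemma 6, each of these indices contributes at most $(\tau+2b)\{\alpha/2+o(1)\}/\sqrt k$. Hence the left side of (13) has mean at most $\{\alpha R+o(1)\}/\sqrt k$.

Next,
$$\min_{|t-t_I|\le\tau}G(t)-R\le G(t_I)-\min_iG(t_i).$$
This is clear if $|t_I-t^*|\le\tau$. If $t_I>t^*+\tau$, convexity gives $G(t_I-\tau)-G(t^*)\le G(t_I)-G(t^*+\tau)$, and $[t^*,t^*+\tau]$ contains a grid point. The other case is symmetric.

Finally, apply Lemma 3 with the third auxiliary block to the set $\{x+te+w:|t-t_I|\le\tau,\ \|w\|\le b\}$. This adds an error $O(\tau v^{-1/2}+bv^{-1/q})=o(k^{-1/2})$. The output has bounded norm whatever the first block, so the exceptional event of Step 2 adds $O(1/k)$ to the excess risk. We have obtained
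$$EF(\delta)\le(1+\alpha/\sqrt k)R+o(k^{-1/2}).\tag{14}$$

*Step 4. Removing the normalization.* For arbitrary $P$, take $v+1$ additional observations $Z_0,\dots,Z_v$, with $v=\lfloor k/\log k\rfloor$. Let $s$ be the $\lceil0.995v\rceil$th smallest of the distances $\|Z_i-Z_0\|$, $1\le i\le v$. It is at most 200 times their average, so $Es\le400R$.

Apply the rule of (11) or (14) to the observations $(Y_i-Z_0)/s$, and transform its output back. If $s=0$, return $Z_0$.

Let $s_0$ be the least radius of a closed ball about $Z_0$ with probability at least 0.99. Then $s_0\le100F(Z_0)$, and $P(s<s_0\mid Z_0)\le e^{-v/C}$. On the event $s<s_0$ the output is within $Cs_0$ of $Z_0$. Since $EF(Z_0)\le2R$, this event contributes at most $CRe^{-v/C}$.

On the complementary event, either the rescaled distribution is normalized, or $s=0$ and $Z_0$ minimizes $F$. Rescaling multiplies the additive errors in (11) and (14) by $s$, whose mean is at most $400R$. As $v=o(k)$, both assertions follow. ∎

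## 3. Examples

*The spaces $L_p$.* For functions on $[0,1]$, the behavior changes at $p=3$.

**THEOREM 5.** *The relations (4) hold in $L_p[0,1]$. Moreover, $c_k(L_1)=1+T_k$ and $c_k(C[0,1])=2$ for every $k$.*

**PROOF.** The space $C[0,1]$ has no finite cotype, so Lemma 4 applies. In $L_1$,
$$\|y-m\|=\int\!\!\int|I_{[y(s)>t]}-I_{[m(s)>t]}|\,dt\,ds.$$
For odd $k$, the pointwise median takes a majority vote for each $(s,t)$. Integrating the two-class inequality shows that it has ratio $1+T_k$. Lemma 4(i) and the identity $T_{2r}=T_{2r-1}$ give the assertion for $L_1$.

By Theorem 4, it remains to prove the lower bound for $p\ge3$. We may work in $\ell_p^N$, which is isometric to the range of a norm one projection in $L_p$. Let $N\ge4k$, and let $P_\sigma$ be uniform on the vectors $\sigma_ie_i$. Evaluating the risk at $t\sigma$, with $t=(2N)^{-1/(p-1)}$, gives
$$R(P_\sigma)\le\{(1-t)^p+Nt^p\}^{1/p}\le1-t/(2p).$$

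Now fix the sample and consider the posterior risk of a prediction $m$. It is at least 1 if $\|m\|\ge2$, so assume $\|m\|<2$. An index $i$ seen in the sample has loss at least $1-|m_i|$. For an unseen index, convexity shows that the loss averaged over $\sigma_i$ is at least $(1+\|m\|^p-|m_i|^p)^{1/p}\geq 1$. All indices but at most one have $|m_i|^p\le\|m\|^p/2$. The posterior risk is therefore at least
$$1+\|m\|^p/C-k^{1-1/p}\|m\|/N\ge1-C'(k/N)N^{-1/(p-1)},$$
where $C,C'$ depend only on $p$. Take $N=Ak$ with $A$ a sufficiently large constant. ∎

**REMARK 2.** By Theorems 2 and 5, $L_1$ has the smallest possible constants in its usual norm and the largest possible constants in an equivalent one. So no isomorphic invariant decides whether $c_k\to1$ for each individual norm. Outside lattices, we do not have a criterion for an individual norm when the space has finite cotype but no nontrivial type. We also leave open the leading constant for $L_3$.

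*Other convex losses.* Lemmas 2 and 3 use only that the loss is convex and 1-Lipschitz in the prediction. They thus determine the minimax rate of stochastic convex optimization on the unit ball $K$ of any separable Banach space.

**THEOREM 6.** *Suppose that one observes $k$ i.i.d. random convex 1-Lipschitz functions on $K$, with mean $F$. The minimax value of $EF(\delta)-\inf_KF$ over $K$-valued rules lies between $a\rho_k$ and $4\rho_k$, where $a>0$ is universal.*

**PROOF.** Lemma 3 with $\tau=0$ and $b=1$ gives the upper bound $2\rho_{\lceil k/2\rceil}\le4\rho_k$. For the lower bound, use the linear losses $-\sigma_Ig_{N,I}$, with $I$ uniform on $\{1,\dots,N\}$. As in the proof of Theorem 2(i), the average excess risk is at least $(N\rho_N/2-k\rho_k)/N$. Now apply (10). ∎

**REMARK 3.** Convex losses are therefore no harder than linear ones in any norm, up to a universal factor. The averaging is essential here, since a single empirical minimizer can fail even in Hilbert space (Shalev-Shwartz et al., 2010). In the nonreflexive space of James (1974), Theorem 6 gives a polynomial rate, although the corresponding online problem admits no sublinear regret bound.
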